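# The Norm of a Random Matrix with Independent Columns and the Delocalization Condition for BBP Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the expected operator norm of every real random matrix with independent columns and finite first moment. The columns need not be centered or identically distributed, and the entries within a column may depend on each other arbitrarily. The formula contains no dimensional factor. It is the expected length of the longest column plus a min–max expression in the one-dimensional marginals of the truncated columns. We apply it to the correlation matrix $KD+DK^\top$, where $D$ is diagonal with i.i.d. centered weights of unit variance. For kernels $K$ whose singular values converge to a sequence tending to zero, we give a delocalization condition under which the edge eigenvalues converge to these values and produce a cascade of Baik–Ben Arous–Péché (BBP) transitions. The condition is also necessary for the convergence in mean of the edge eigenvalues, unless the weights are random signs.

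## I. Introduction

Let $A$ be a $d\times n$ random matrix with independent columns $X_1,\dots,X_n$. This class contains sample covariance models, random column submatrices and all matrices with independent entries. The standard general estimate of its norm is Rudelson's inequality [1,2],
$$
\mathbb E\|A\|^2\le C\Big(\|\mathbb EAA^\top\|+\log(2\min(d,n))\,\mathbb E\max_j|X_j|^2\Big).
$$
The logarithm is necessary for some distributions and superfluous for others.

Sharp results are known in special classes. Seginer treated i.i.d. entries [3]. Bandeira and van Handel [4] and Latała, van Handel and Youssef [5] treated independent Gaussian entries. Latała and Świątkowski conjectured a formula for weighted random signs [6], and the remaining dimensional factors for signs and a wider class of independent entries have recently been removed; see [7]. For dependent entries, the logarithm can be removed for log-concave columns [8], for identically distributed columns with $2+\varepsilon$ moments [9], and in intrinsically free regimes [10,11]. To our knowledge, no two-sided formula was available for general independent columns.

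Such a formula is needed in the theory of the BBP transition [12]. Hisakado [13] studied a Wigner matrix perturbed by
$$
M=KD+DK^\top,\qquad D=\mathrm{diag}(Z_1,\dots,Z_N),
$$
with a deterministic kernel $K$ and independent weights $Z_j$. He observed numerically that the edge eigenvalues of $M$ follow the singular values of $K$ for several kernels, so that each singular value produces its own transition. For a localized kernel they follow the extreme values of the weights. He conjectured the first behavior for all sufficiently delocalized compact kernels and left the necessary and sufficient condition open. The matrix $KD$ has independent columns, each concentrated on a line, so neither independence of entries nor identical distribution is available.

In this paper we solve the norm problem for all independent columns and deduce the delocalization condition. We first show that a norm much larger than $\|\mathbb EAA^\top\|^{1/2}$ is carried by logarithmically many columns. We then show that such a cluster can be discovered one column at a time, at a cost that the one-dimensional marginals control.

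Several ingredients have precedents. Compression to low-degree functions on the cube is a standard device [14,15], and we claim no novelty for it. Counting connected witnesses goes back at least to Bilu and Linial [16]. The correction step in Section IV B resembles Blackwell's approachability argument [17]. The doubly exponential decomposition in Section V follows the idea of [5].

Section II states the norm formulas. Section III reduces the problem to few columns, and Section IV estimates their norm. Section V removes the dimension. Section VI treats Gaussian columns and the BBP cascade, and Section VII concludes.

## II. Matrices with independent columns

### A. Definition

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. The constants $c,C>0$ are universal, and $\asymp$ means equality up to such constants. Put
$$
d_*=\min(d,n),\qquad S=AA^\top,\qquad S_J=\sum_{j\in J}X_jX_j^\top,\qquad \Lambda_p=\max_{|J|\le p}\|S_J\|.
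$$
For $k\ge1$ define
$$
w_k(A)=\inf_{\dim V<k}\ \sup_{x\perp V,\ |x|\le1}\big[\,|A^\top x|\,\big]_{2+\log k},
\tag{1}
$$
where $V$ runs over deterministic subspaces of $\mathbb R^d$. With the exponent $2$, this would be the Courant–Fischer formula for the square root of the $k$-th eigenvalue of $\mathbb ES$.

The quantity (1) involves only one-dimensional marginals. Indeed $|A^\top x|^2=\sum_j\langle X_j,x\rangle^2$ is a sum of independent nonnegative variables, whose moments are given up to universal constants by Latała's formula [18].

### B. The norm formulas

**Theorem 1.** *Let $A$ be a real random matrix with independent columns and $\ell=\mathbb E\max_j|X_j|<\infty$. Let $\tilde A$ be obtained by replacing every column longer than $2\ell$ by zero. Then*
$$
\boxed{\ \mathbb E\|A\|\ \asymp\ \ell+\sup_{k\ge1}w_k(\tilde A)\ }
\tag{2}
$$

**Theorem 2.** *Let $A$ be a real random matrix with independent columns. For every $p\ge\max(2,\log d_*)$,*
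$$
\boxed{\ \big[\,\|A\|\,\big]_p\ \asymp\ \Big[\max_j|X_j|\Big]_p+\sup_{|x|=1}\big[\,|A^\top x|\,\big]_p\ }
\tag{3}
$$

Thus, apart from the length of a single column, the supremum over directions can be moved outside the expectation.

### C. Two scalar estimates

Both estimates are forms of the Hoffmann-Jørgensen inequality.

**Lemma 3.** *Let $T$ be a sum of independent variables with values in $[0,1]$. If $w,p\ge1$ and $\mathbb P(T>w)\le e^{-p}$, then*
$$
\mathbb Ee^{pT/(8w)}\le e^p,\qquad [T]_r\le2w(1+r/p)\quad(r\ge1).
$$

*Proof.* Add the terms in order, and close a block whenever its sum first exceeds $w$. Each block has sum at most $2w$, and each new block closes with conditional probability at most $e^{-p}$. Hence $\mathbb P(T>2wm)\le e^{-pm}$ for integers $m\ge1$. So $T$ is stochastically dominated by $2w(1+\zeta/p)$, with $\zeta$ standard exponential. Both bounds follow. ∎

**Lemma 4.** *Let $p\ge1$, $\rho=2[\max_j|X_j|]_p$ and $\xi_j=|X_j|1_{\{|X_j|>\rho\}}$. Then $[\sum_j\xi_j]_p\le8\rho$.*

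*Proof.* Let $m$ be the number of nonzero $\xi_j$. Then $\mathbb P(m\ge1)\le2^{-p}\le1/2$. Considering the disjoint events on which exactly one $\xi_j$ is nonzero gives
$$
\mathbb Em\le2^{1-p},\qquad \sum_j\mathbb E\xi_j^p\le2(\rho/2)^p .
$$
Use $(\sum\xi_j)^p\le m^{p-1}\sum\xi_j^p$. When $\xi_j\neq0$ we have $m\le2^{m_j}$, where $m_j$ counts the other nonzero terms and is independent of $\xi_j$. Since $\mathbb E2^{pm_j}\le\exp(2^p\mathbb Em)\le e^2$, we obtain $\mathbb E(\sum\xi_j)^p\le2e^2(\rho/2)^p$. ∎

## III. Reduction to logarithmically many columns

**Proposition 5.** *If the columns are bounded and $p\ge\max(1,\log d_*)$ is an integer, then*
$$
\big[\|S\|\big]_{2p}^{1/2}\le\|\mathbb ES\|^{1/2}+7\,[\Lambda_p]_{2p}^{1/2}.
\tag{4}
$$

*Proof.* Fix the columns. Put $Y_j=X_jX_j^\top$ and $R=\sum_j\varepsilon_jY_j$, with independent uniform signs $\varepsilon_j$. Consider an $\mathbb R^d$-valued polynomial $f=\sum_{|I|\le p}f_I\prod_{j\in I}\varepsilon_j$. Then
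$$
\mathbb E_\varepsilon\langle f,Rf\rangle=2\sum_I\sum_{j\in I}\langle f_{I\setminus j},Y_jf_I\rangle .
$$
By Cauchy–Schwarz, the modulus of this expression is at most
$$
2\Big(\sum_I\langle f_I,Sf_I\rangle\Big)^{1/2}\Big(\sum_I\langle f_I,S_If_I\rangle\Big)^{1/2}
\le2\sqrt{\|S\|\Lambda_p}\ \mathbb E_\varepsilon|f|^2 .
$$
So multiplication by $R$, compressed to polynomials of degree at most $p$, has norm at most $2\sqrt{\|S\|\Lambda_p}$.

For a constant vector $u$, the polynomials $u,Ru,\dots,R^pu$ all have degree at most $p$. Summing over an orthonormal basis of the range of $S$ gives
$$
\mathbb E_\varepsilon\|R\|^{2p}\le\mathbb E_\varepsilon\mathrm{Tr}R^{2p}\le d_*\,(4\|S\|\Lambda_p)^p .
$$
Symmetrization and Cauchy–Schwarz now yield
$$
\big[\|S-\mathbb ES\|\big]_{2p}\le2\big[\|R\|\big]_{2p}\le4\sqrt e\,\big[\|S\|\big]_{2p}^{1/2}[\Lambda_p]_{2p}^{1/2}.
$$
Solving the resulting quadratic inequality for $[\|S\|]_{2p}^{1/2}$ proves (4). ∎

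## IV. The norm of a cluster of columns

Fix an integer $p\ge1$ and set $m_j(x)=\log\mathbb Ee^{p\langle X_j,x\rangle^2}\ge0$. In subsections A–C we assume
$$
|X_j|\le1\ \text{ for all }j,\qquad \sum_jm_j(x)\le p\ \text{ for all }|x|\le1 .
\tag{5}
$$
By Jensen's inequality $\|\mathbb ES\|\le1$, and therefore $\mathrm{Tr}\,\mathbb ES\le d_*$.

**Proposition 6.** *Under (5), $\ \mathbb P(\Lambda_p>t)\le d_*\,e^{Cp-cpt}$ for all $t\ge0$.*

A union bound over all sets of $p$ columns would cost $n^p$. We replace it by a weighted count of cost $d_*e^{Cp}$. Write $\hat y=y/|y|$, with $\hat0=0$, and put $h_k=\sqrt k/(20p)$.

### A. An extremal cluster

The next lemma is deterministic.

**Lemma 7.** *Suppose $\Lambda_p>0$. There are a set $J$ of size $k\le p$ with $\lambda:=\|S_J\|\ge\Lambda_p/e$, and a vector $a\in(h_k\mathbb Z)^J$ with $|a|\le1$, having the following property. For every nonempty $B\subseteq J$, the vector $y_B=\sum_{j\in B}a_jX_j$ satisfies at least one of*
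$$
|y_B|\ge\frac{\sqrt\lambda}{2},
\tag{6}
$$
$$
\sum_{j\in J\setminus B}\langle X_j,\hat y_B\rangle^2\ge\frac{\lambda k^2|B|}{1152\,p^3}.
\tag{7}
$$

*Proof.* Choose $J$ to maximize $\|S_J\|e^{-|J|/p}$ over $|J|\le p$. Then $\lambda\ge\Lambda_p/e$. Let $G$ be the Gram matrix of these columns and $v$ a unit eigenvector with eigenvalue $\lambda$. For $B\subseteq J$ write $B^c=J\setminus B$, and let $G_B$ and $v_B$ be the restrictions to $B$. Maximality gives
$$
\|G_B\|\le\lambda e^{-|B^c|/p}\le\lambda\Big(1-\frac{|B^c|}{2p}\Big).
\tag{8}
$$
The unit vector $x=\lambda^{-1/2}\sum_Jv_jX_j$ satisfies $\langle X_j,x\rangle=\sqrt\lambda\,v_j$. Hence $\|S_{J\setminus j}\|\ge\lambda(1-v_j^2)$, and (8) implies
$$
v_j^2\ge\frac1{2p}\qquad(j\in J).
\tag{9}
$$
Obtain $a$ by rounding each $v_j$ towards zero in $h_k\mathbb Z$. By (9), $|a_j-v_j|\le\delta|v_j|$ with $\delta^2=k/(200p)$.

If $|v_B|^2\ge3/4$, then $\langle y_B,x\rangle\ge\frac34(1-\delta)\sqrt\lambda$, so (6) holds.

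Suppose $|v_B|^2<3/4$. The eigenvalue equation gives $G_{B,B^c}v_{B^c}=(\lambda-G_B)v_B$. Therefore
$$
\mathcal E:=v_B^\top(\lambda-G_B)v_B=v_{B^c}^\top(\lambda-G_{B^c})v_{B^c}.
$$
Apply (8) to both expressions. One of $|B|,|B^c|$ is at least $k/2$, and $|v_{B^c}|^2\ge|v_B|^2/3$. Thus
$$
\mathcal E\ge\gamma\lambda|v_B|^2,\qquad \gamma=\frac{k}{12p}.
$$
Since $0\preceq\lambda-G_B\preceq\lambda$ and $\delta^2\le\gamma/4$,
$$
\sum_{j\in B^c}v_j\langle X_j,y_B\rangle=v_B^\top(\lambda-G_B)a_B\ge\mathcal E-\delta|v_B|\sqrt{\lambda\mathcal E}\ge\frac{\mathcal E}2 .
$$
Finally, $|y_B|^2\le\lambda|v_B|^2$. Cauchy–Schwarz and (9) give
$$
\sum_{j\in B^c}\langle X_j,\hat y_B\rangle^2\ge\frac{\mathcal E^2}{4\lambda|v_B|^2}\ge\frac{\gamma^2\lambda|B|}{8p},
$$
which is (7). ∎

### B. The score of an ordered list

A *word* consists of distinct indices $j_1,\dots,j_s$ and real coefficients $a_1,\dots,a_s$ with $\sum a_i^2\le1$. Put $y_i=\sum_{l\le i}a_lX_{j_l}$. We define scores $g_i\ge0$ and vectors $\mu_i,z_i$ recursively, starting from $z_0=0$.

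At step $i$ let $u_i=\langle X_{j_i},\hat z_{i-1}\rangle$. Let $X'$ be an independent copy of $X_{j_i}$, and let primes denote integration over $X'$ alone. Set
$$
F_i=\{u_i\langle X',\hat z_{i-1}\rangle\ge u_i^2\},\qquad \nu_i=-\log\mathbb P'(F_i),\qquad g_i=\tfrac14\min(pu_i^2,\nu_i).
$$
So $\nu_i$ measures how unlikely it is to see a projection as extreme as $u_i$.

- If $pu_i^2\le\nu_i$, put $\mu_i=0$.
- If $\nu_i<pu_i^2$, put $\mu_i=\theta\,\mathbb E'[X'\mid F_i]$, with $\theta\in(0,1]$ chosen so that $\langle\mu_i,\hat z_{i-1}\rangle=u_i$. This is possible because $u_i\ne0$ and $\langle X',\hat z_{i-1}\rangle/u_i\ge1$ on $F_i$.

In both cases set $z_i=z_{i-1}+a_i(X_{j_i}-\mu_i)$. The quantities of step $i$ depend only on the word up to that step and on $X_{j_1},\dots,X_{j_i}$. Also $g_1=0$.

**Lemma 8.** *For every word, the total score $\Gamma=\sum_ig_i$ satisfies $|y_s|\le3+6\sqrt{\Gamma/p}$.*

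*Proof.* In the first case $|u_i|=2\sqrt{g_i/p}$. In the second case $X_{j_i}-\mu_i$ is orthogonal to $z_{i-1}$. Since $|\mu_i|\le1$, in both cases
$$
|z_i|^2\le|z_{i-1}|^2+4|a_i|\,|z_{i-1}|\sqrt{g_i/p}+4a_i^2 .
$$
Summing shows that $z_*=\max_i|z_i|$ obeys $z_*^2\le4z_*\sqrt{\Gamma/p}+4$. Hence $|z_s|\le2+4\sqrt{\Gamma/p}$.

Let $x$ be any unit vector. In the second case, Jensen's inequality gives
$$
e^{p\langle\mu_i,x\rangle^2}\le\mathbb E'\big[e^{p\langle X',x\rangle^2}\mid F_i\big]\le e^{m_{j_i}(x)+\nu_i}=e^{m_{j_i}(x)+4g_i}.
$$
The indices are distinct, so (5) gives $\sum_i\langle\mu_i,x\rangle^2\le1+4\Gamma/p$. This holds for all unit $x$ simultaneously. Therefore $|\sum_ia_i\mu_i|\le1+2\sqrt{\Gamma/p}$. Now use $y_s=z_s+\sum_ia_i\mu_i$. ∎

### C. Counting the words

Give each word the weight
$$
Q=\prod_{i=1}^sb_ie^{g_i},\qquad b_1=|X_{j_1}|^2,\qquad b_i=\langle X_{j_i},\hat y_{i-1}\rangle^2\quad(i\ge2).
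$$

**Lemma 9.** *For fixed coefficients $a_1,\dots,a_s$, the sum of $\mathbb EQ$ over all choices of distinct indices is at most $5^{s-1}d_*$.*

*Proof.* Let $i\ge2$. Fix $j_1,\dots,j_{i-1}$ and condition on those columns. Then $\hat y=\hat y_{i-1}$ and $\hat z=\hat z_{i-1}$ are fixed. Consider an unused index $j_i=j$, and drop the subscript $i$.

For independent copies $U,U'$ of a real variable, $-\log\mathbb P'(U'\ge U)$ is stochastically dominated by a standard exponential. Applying this to both tails gives $\mathbb Ee^{\nu/2}\le4$. Consequently
$$
\mathbb Ee^{2g}\le\min(e^{m_j(\hat z)},4)\le1+3m_j(\hat z),\qquad 1\le\mathbb Ee^g\le2 .
$$
Recall the entropy inequality
$$
\mathbb E[h\phi]\le\mathbb Eh\,\log\mathbb Ee^\phi+\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh .
$$
Take $h=e^g$ and $\phi=pb$, and use $ge^g\le e^{2g}-1$. This gives
$$
p\,\mathbb E[be^g]\le2m_j(\hat y)+3m_j(\hat z).
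$$
By (5), the sum of $\mathbb E[be^g]$ over $j$ is at most $5$. We sum out $j_s,j_{s-1},\dots,j_2$ in this order. The first index contributes $\mathrm{Tr}\,\mathbb ES\le d_*$. ∎

*Proof of Proposition 6.* Let $\mathcal Z$ be the sum of $Q$ over all $k\le p$ and all words of length at most $k$ with coefficients in $h_k\mathbb Z$. The integer vector $a/h_k$ has $\ell^1$ norm at most $20p$. So for each $k$ and each length there are at most $2^{22p}$ coefficient vectors. Lemma 9 gives
$$
\mathbb E\mathcal Z\le d_*e^{Cp}.
\tag{10}
$$

Suppose $\Lambda_p>t\ge144e$, and take $J,k,\lambda,a$ from Lemma 7. Then $\lambda\ge144$. List elements of $J$ in any order, with their coefficients $a_j$, and stop as soon as the listed set $B$ satisfies (6). This happens at the latest when $B=J$, where (7) is impossible. By Lemma 8, each word obtained in this way has $\Gamma\ge p\lambda/576$.

These words are the leaves of a tree. At its root, the factors $b_1$ sum to $\mathrm{Tr}S_J\ge1$. At an unfinished word of length $i\ge1$, inequality (7) shows that the possible next factors $b_{i+1}$ sum to at least $k^2i/(1152p^3)$, a number smaller than $1$. Backward induction on the tree gives
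$$
\sum_{\text{leaves}}\prod_ib_i\ \ge\ \prod_{i=1}^k\frac{k^2i}{1152\,p^3}\ \ge\ \Big(\frac{ck}p\Big)^{3k}\ \ge\ e^{-Cp}.
$$
Hence $\mathcal Z\ge e^{cpt-Cp}$. Markov's inequality and (10) prove the claim for $t\ge144e$. For smaller $t$ it holds after increasing $C$. ∎

### D. Proof of Theorem 2

**Corollary 10.** *Suppose $|X_j|\le1$, $r\ge2$, and $[\,|A^\top x|\,]_r\le1$ for all unit vectors $x$. Then*
$$
\big[\|A\|\big]_r\le C\sqrt{1+r^{-1}\log d_*}\,.
$$

*Proof.* We have $\mathbb P(|A^\top x|^2>e^2)\le e^{-r}$. By Lemma 3, $\mathbb E\exp(r|A^\top x|^2/(8e^2))\le e^r$. Put $p=\lceil r+\log d_*\rceil$. After multiplication by $\sqrt{r/(8e^2p)}$, the columns satisfy (5).

For the rescaled columns, integrating Proposition 6 gives $[\Lambda_p]_{2p}\le C$. Proposition 5 then gives $[\|S\|]_{2p}\le C$. Undoing the scaling proves the claim. ∎

The lower bound in (3) is immediate. For the upper bound, delete the columns longer than $\rho=2[\max_j|X_j|]_p$. By Lemma 4, the deleted part has $L^p$ norm at most $8\rho$. Deleting columns decreases $|A^\top x|$. After rescaling, Corollary 10 with $r=p$ therefore bounds the remaining part by a constant times the right-hand side of (3). ∎

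## V. Removing the dimension

### A. Upper bound

**Proposition 11.** *If $|X_j|\le\rho$ for all $j$, then $[\|A\|]_2\le C(\rho+\sup_kw_k(A))$.*

*Proof.* By scaling, assume $|X_j|\le1$ and $w_k(A)\le1$ for all $k$. The case $k=1$ gives $\|\mathbb ES\|\le1$. By compactness, the infimum in (1) is attained at a subspace $U_k$. We take $U_k=\mathbb R^d$ for $k>d$.

Put $n_0=2$ and $n_{m+1}=n_m^{11}$. We construct deterministic subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ with $\dim V_m\le n_m$ and orthogonal projections $\Pi_m$. Given $V_m$, let
$$
E_{j,m}=\{|\Pi_mX_j|^2>n_m^{-3}\},\qquad C_m=\sum_j\mathbb E\big[X_jX_j^\top1_{E_{j,m}}\big].
$$
Markov's inequality gives $\mathrm{Tr}\,C_m\le\sum_j\mathbb P(E_{j,m})\le n_m^4$. Let $V_{m+1}$ be spanned by $V_m$, by $U_{n_m}$, and by the eigenvectors of $C_m$ with eigenvalue above $n_m^{-6}$. Its dimension is at most $2n_m+n_m^{10}\le n_{m+1}$.

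Eventually $V_m=\mathbb R^d$. So each nonzero column has a *level*, the least $m\ge1$ for which $E_{j,m}$ occurs. Split a column of level $m$ as
$$
X_j=X_j^-+X_j^0+X_j^+=\Pi_{m-1}X_j+(\Pi_{m+1}-\Pi_{m-1})X_j+(1-\Pi_{m+1})X_j .
$$
This gives $A=A^-+A^0+A^+$, and each summand has independent columns.

*The middle part.* Let $T_m=\|(\Pi_{m+1}-\Pi_{m-1})A\|$. Distinct levels of the same parity use disjoint columns and have orthogonal ranges. Hence $\|A^0\|\le2\sup_mT_m$.

Put $r_1=2$ and $r_m=2+\log n_{m-2}$ for $m\ge2$. The range of $\Pi_{m+1}-\Pi_{m-1}$ has dimension at most $n_{m+1}\le e^{Cr_m}$. For $m\geq2$ it is orthogonal to $U_{n_{m-2}}$. Corollary 10, applied in this range, gives $[T_m]_{r_m}\le C_0$. Therefore
$$
\mathbb E\sup_mT_m^2\le(eC_0)^2\Big(1+\sum_me^{-r_m}\Big)\le C .
$$

*The upper part.* We have
$$
C^+:=\mathbb EA^+(A^+)^\top\preceq\sum_{m\ge1}(1-\Pi_{m+1})C_m(1-\Pi_{m+1}).
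$$
The $m$-th term has trace at most $n_m^4$ and norm at most $n_m^{-6}$, so its Hilbert–Schmidt norm is at most $1/n_m$. By independence,
$$
\mathbb E\sum_{i\ne j}\langle X_i^+,X_j^+\rangle^2\le\|C^+\|_{\rm HS}^2\le1 .
$$
The diagonal entries of the Gram matrix of $A^+$ are at most $1$. Hence $\mathbb E\|A^+\|^2\le2$.

*The lower part.* Let $C^-=\mathbb EA^-(A^-)^\top$. The two preceding estimates give
$$
\|C^-\|^{1/2}=\sup_{|x|=1}\big[\,|(A^-)^\top x|\,\big]_2\le1+\big[\|A^0\|\big]_2+\big[\|A^+\|\big]_2\le C .
$$
A column of level $m+1$ satisfies $|X_j^-|^2=|\Pi_mX_j|^2\le n_m^{-3}$. Thus
$$
\mathbb E\|A^-(A^-)^\top-C^-\|_{\rm HS}^2\le\sum_j\mathbb E|X_j^-|^4\le\sum_mn_m^{-3}\,\mathrm{Tr}(\Pi_m\mathbb ES)\le1 .
$$
So $\mathbb E\|A^-\|^2\le C$. Adding the three parts finishes the proof. ∎

### B. Lower bound

We use Talagrand's inequality for control by two points [19, Theorem 3.1.1]. For an event $\mathcal G$ in a product probability space, put
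$$
f(\omega)=\min_{\omega',\omega''\in\mathcal G}\#\{j:\omega_j\notin\{\omega_j',\omega_j''\}\}.
$$
Then $\mathbb E2^f\le\mathbb P(\mathcal G)^{-2}$.

**Proposition 12.** *Suppose $|X_j|\le\rho$ for all $j$. For every $k\ge1$ there is a subspace $V$ with $\dim V<k$ such that all unit vectors $x\perp V$ satisfy*
$$
\big[\,|A^\top x|\,\big]_{4+2\log k}\le C(\rho+\mathbb E\|A\|).
$$

*Proof.* Scale so that $\rho+\mathbb E\|A\|=1$, and take $\mathcal G=\{\|A\|\le2\}$. Then $\mathbb P(\mathcal G)\ge1/2$, so $\mathbb Ef\le2$.

By the definition of $f$, we have $S\preceq8+S_I$ for a random set $I$ of $f$ columns, and $\mathrm{Tr}S_I\le f$. Hence any orthonormal family $(x_i)$ satisfies
$$
\sum_i\mathbb P(|A^\top x_i|^2>9)\le\mathbb Ef\le2 .
$$
Choose a maximal orthonormal family for which each of these probabilities exceeds $2/k$. It has fewer than $k$ members. Let $V$ be its span.

For a unit vector $x\perp V$, the probability is at most $2/k$. It is also at most $\mathbb P(\|A\|>3)\le1/3$. Apply Lemma 3 with $w=9$, $p=\max(1,\log(k/2))$ and $r=2+\log k$. ∎

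*Proof of Theorem 1.* Lemma 4 with $p=1$ gives $\mathbb E\|A-\tilde A\|\le16\ell$. Proposition 11 applied to $\tilde A$ then gives the upper bound. The lower bound follows from $\ell\le\mathbb E\|A\|$, the inequality $\|\tilde A\|\le\|A\|$, and Proposition 12. ∎

## VI. Discussion: Gaussian columns and the BBP cascade

### A. Gaussian columns and random signs

The following extends the operator norm theorem of [5] from independent entries to independent columns.

**Corollary 13.** *If the columns are independent centered Gaussian vectors with arbitrary covariances $\Sigma_j$, then*
$$
\mathbb E\|A\|\asymp\Big\|\sum_j\Sigma_j\Big\|^{1/2}+\mathbb E\max_j|X_j| .
\tag{11}
$$

*Proof.* The lower bound follows from the equivalence of Gaussian moments. For the upper bound, scale the right-hand side to $1$ and order the columns by decreasing $\|\Sigma_j\|$. Then $\mathrm{Tr}\,\Sigma_j\le C$. The lower bound for the maximum of $j$ independent Gaussian variables gives $\|\Sigma_j\|\le C/\log(j+1)$.

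For large $k$, let $V$ be spanned by the eigenvectors of the $\Sigma_j$, $j\le\sqrt k$, with eigenvalue above $1/\log k$. Then $\dim V\le C\sqrt k\log k<k$. For a unit vector $x\perp V$, the independent variables $\langle X_j,x\rangle$ have variances at most $C/\log k$, with sum at most $1$. Gaussian concentration gives $w_k(A)\le C$. For bounded $k$, take $V=\{0\}$. Since $w_k(\tilde A)\le w_k(A)$, Theorem 1 applies. ∎

For an $n\times n$ matrix $A=(a_{ij}\varepsilon_{ij})$ of weighted signs, combine (3) with the comparison of weak and strong moments of Rademacher series [20]. This bounds $\mathbb E\|A\|$ by a constant times the sum of the largest row length, the largest column length, and $\sup_{|x|=|y|=1}[\langle x,Ay\rangle]_{2+\log n}$. It recovers the estimate conjectured in [6]; compare [7].

### B. The norm of the correlation matrix

Let $K$ be any real $N\times N$ matrix, with columns $K_j$. Our $K$ corresponds to $K/N$ in [13]. For independent centered weights $Z_j$, the matrix $M=KD+DK^\top$ satisfies
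$$
\tfrac29\,\mathbb E\|KD\|\le\mathbb E\|M\|\le2\,\mathbb E\|KD\| .
\tag{12}
$$
Thus Theorem 1, with $X_j=Z_jK_j$, determines $\mathbb E\|M\|$ up to a universal constant for every kernel.

Only the first inequality in (12) needs proof. Let $R$ be an independent diagonal matrix with i.i.d. uniform entries in $\{0,1\}$. Then
$$
(1-R)MR=(1-R)KRD+D(1-R)K^\top R .
$$
Given $R$, the two terms are independent and centered. Jensen's inequality gives $\mathbb E\|(1-R)KRD\|\le\mathbb E\|M\|$. Averaging over $R$ yields $\mathbb E\|K_{\rm off}D\|\le4\mathbb E\|M\|$ for the off-diagonal part of $K$. The diagonal part contributes at most $\|M\|/2$.

### C. The necessary and sufficient delocalization condition

Let the $Z_j$ now be i.i.d. with a fixed law of mean zero and variance one. Let $K=K^{(N)}$ have singular values satisfying
$$
\sigma_k(K)\to s_k\quad(N\to\infty)\ \text{ for each }k,\qquad s_k\to0\quad(k\to\infty).
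\tag{13}
$$
Write $\lambda_k$ for the $k$-th largest eigenvalue. We say that the *cascade law* holds if, for every $k$, both $\lambda_k(M)$ and $\lambda_k(-M)$ converge to $s_k$ in $L^1$. Let $\ell_N$ and $\tilde A$ be defined as in Theorem 1 for $A=KD$.

**Theorem 14.** *Under these assumptions, the cascade law holds if*
$$
\boxed{\ \ell_N\to0\qquad\text{and}\qquad\lim_{r\to\infty}\limsup_{N\to\infty}\ \sup_{k\ge r}w_k(\tilde A)=0\ }
\tag{14}
$$
*If $|Z_1|$ is not almost surely constant, then (14) is also necessary.*

*Proof.* Write $K=\sum_a\sigma_au_av_a^\top$ for the singular value decomposition. Let $P_r$ project onto the orthogonal complement of $u_1,\dots,u_r$. We use the intermediate condition
$$
\max_j|K_j|\to0,\qquad\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\|P_rKD\|=0 .
\tag{15}
$$

*Step 1: (14) and (15) are equivalent.* Assume (14). Then $\max_j|K_j|\le\ell_N/\mathbb E|Z_1|\to0$. Definition (1) gives $w_k(P_r\tilde A)\le w_k(\tilde A)$. For $k\le k_0$, Markov's inequality and Lemma 3 give $w_k(P_r\tilde A)\le C(k_0)(\sigma_{r+1}+\ell_N)$. Hence, by Lemma 4 and Proposition 11,
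$$
\mathbb E\|P_rKD\|\le C(k_0)(\sigma_{r+1}+\ell_N)+C\sup_{k\ge k_0}w_k(\tilde A).
$$
Let $N$, then $r$, then $k_0$ tend to infinity to obtain (15).

Conversely, assume (15). For every $L>0$,
$$
\ell_N\le\mathbb E\|P_rKD\|+L\max_j|K_j|+\|(1-P_r)K\|_{\rm HS}\,\big[Z_11_{\{|Z_1|>L\}}\big]_2 .
$$
Letting $N$, then $L$, then $r$ tend to infinity gives $\ell_N\to0$. For $k\ge2r$, apply Proposition 12 to $P_r\tilde A$ with $k-r$ in place of $k$, and add $u_1,\dots,u_r$ to the subspace. This gives $w_k(\tilde A)\le C(\ell_N+\mathbb E\|P_rKD\|)$, and (14) follows.

*Step 2: (15) implies the cascade law.* If $s_a>0$, then $\|v_a\|_\infty\le\max_j|K_j|/\sigma_a\to0$. For such indices $a,b$,
$$
\mathbb E\langle u_a,Dv_b\rangle^2\le\|v_b\|_\infty^2\to0,\qquad\langle Dv_a,Dv_b\rangle\to\delta_{ab}\ \text{ in }L^1,
$$
the second limit being the weighted law of large numbers. So finitely many of the vectors $u_a,Dv_a$ are asymptotically orthonormal. Therefore
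$$
M_r=\sum_{a\le r}\sigma_a\big(u_a(Dv_a)^\top+(Dv_a)u_a^\top\big)
$$
has limiting eigenvalues $\pm s_1,\dots,\pm s_r$ and zeros. Terms with $s_a=0$ are negligible, and $\|M_r\|$ is bounded in $L^2$. Since $\|M-M_r\|\le2\|P_rKD\|$, Weyl's inequality gives the cascade law.

*Step 3: the cascade law forces $\max_j|K_j|\to0$ when $|Z_1|$ is not constant.* Put $B_i=K_ie_i^\top+e_iK_i^\top$, so that $M=\sum_iZ_iB_i$. Let $K_j$ be a longest column. Obtain $M'$ by replacing $Z=Z_j$ with an independent copy $Z'$.

Since $M-M'$ has rank at most two, the numbers of singular values of $M$ and $M'$ above any $t>0$ differ by at most two. By the cascade law, the difference tends to zero in probability for $t\notin\{s_k\}$. Moreover, both norms are at most $s_1+1$ with probability tending to one. Integrating against $2t\,dt$ shows that, in probability,
$$
\mathrm{Tr}M^2-\mathrm{Tr}M'^2=(Z-Z')\big(2Y+(Z+Z')\mathrm{Tr}B_j^2\big)\to0,
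\qquad Y=2\sum_{i\ne j}Z_iK_{ij}K_{ji}.
$$
Here $Y$ is centered, has bounded variance, and is independent of $(Z,Z')$. Along a subsequence, $Y$ converges in law to a centered variable $Y_\infty$, and $\mathrm{Tr}B_j^2\to\beta$. Then
$$
2Y_\infty+(Z+Z')\beta=0\quad\text{on }\{Z\ne Z'\}.
$$
By independence $Y_\infty$ is constant, hence zero. If $\beta>0$, it follows that $|Z|=|Z'|$ almost surely, which is excluded. So $\beta=0$ for every such subsequence. The claim follows from $\mathrm{Tr}B_j^2\ge2|K_j|^2$.

*Step 4: the cascade law then forces the second part of (15).* Take $r=0$ or any $r$ with $s_r>0$. All limits in this step are in probability. By Step 3, the vectors $u_a,Dv_a$, $a\le r$, are asymptotically orthonormal, as in Step 2. Also $\mathbb E|KDu_a|^2\le\max_j|K_j|^2\to0$. Therefore
$$
Mu_a-s_aDv_a\to0,\qquad\langle u_a,MDv_a\rangle\to s_a .
$$
The cascade law and Ky Fan's principle give
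$$
\sum_{a\le r}\big(|Mu_a|^2+|MDv_a|^2\big)\le2\sum_{a\le r}s_a^2+o(1).
$$
Together these force $MDv_a-s_au_a\to0$.

Thus $M-M_r$ asymptotically annihilates the span of these $2r$ vectors. Up to $o(1)$ in norm, $M$ is the orthogonal sum of $M_r$ and $M-M_r$. Comparing singular values gives $\|M-M_r\|\le s_{r+1}+o(1)$.

These norms are uniformly integrable. Applying (12) to $P_rK$, we obtain $\limsup_N\mathbb E\|P_rKD\|\le Cs_{r+1}$. Since $\|P_rKD\|$ decreases in $r$, condition (15) follows. ∎

**Corollary 15.** *Assume (13) and (14). Let $H=\sigma W+bM$ with fixed $\sigma,b>0$, where $W$ is an independent GOE matrix with off-diagonal variance $1/N$. For every fixed $k$, in probability,*
$$
\lambda_k(H)\to
\begin{cases}
2\sigma,& bs_k\le\sigma,\\[2pt]
bs_k+\dfrac{\sigma^2}{bs_k},& bs_k>\sigma .
\end{cases}
$$

*Proof.* For a perturbation of fixed finite rank, independent of $W$, this is the outlier theorem of [21]. By Weyl's inequality it applies to $bM_r$. Now use $\|M-M_r\|\le2\|P_rKD\|$ and (15), and let $r\to\infty$. ∎

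### D. Explicit cases and counterexamples

Throughout this subsection we assume (13).

*Bounded kernels.* Suppose $N\max_{i,j}|K_{ij}|$ is bounded. Then $\max_j|K_j|\to0$, and
$$
\mathbb E\|P_rKD\|\le L\sigma_{r+1}+\|K\|_{\rm HS}\big[Z_11_{\{|Z_1|>L\}}\big]_2 .
$$
So (15) holds for every weight distribution of mean zero and variance one. This proves the cascade for the six bounded kernels of [13]. For the Volterra kernel, $s_k=1/(\pi(k-\frac12))$, and the critical couplings are $\sigma\pi(k-\frac12)$.

*Bounded weights.* Here $\|P_rKD\|\le\sigma_{r+1}\,\mathrm{ess\,sup}|Z_1|$. For weights of nonconstant modulus, the cascade law therefore holds if and only if $\max_j|K_j|\to0$.

*Gaussian weights.* Apply Corollary 13 to $P_rKD$. With the columns in decreasing order of length, the cascade law holds if and only if
$$
\max_j|K_j|\sqrt{\log(j+1)}\to0 .
$$

Neither half of this picture can be replaced by a condition on the limiting operator alone. Take Gaussian weights, and add $(\log N)^{-1/4}$ times the shift matrix to $(\mathbf 1\mathbf 1^\top-I)/N$. The sum differs by $o(1)$ in norm from a rank-one projection with a flat singular vector. Yet $\ell_N\to\infty$, and the cascade law fails. So the conjecture of [13] needs a stronger hypothesis than delocalization of the limiting singular vectors.

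The second condition in (14) is also not redundant. Take symmetric weights with $\mathbb P(|Z_1|>t)=e^{-ct^4}$, where $c$ is chosen to give variance one. Let $K$ be block diagonal with $m\times m$ blocks $(\epsilon/m)\mathbf 1\mathbf 1^\top$, where $m\asymp(\log N)^{1/2}$ and $\epsilon=(\log N)^{-1/16}$. Then $\|K\|\to0$ and $\ell_N\to0$. However, with probability tending to one, some block has all its weights of modulus at least $c'(\log N)^{1/8}$. Hence $\mathbb E\|M\|\to\infty$ by (12). These outliers are produced by a cluster of moderately large weights, a mechanism different from both the operator spectrum and the single extreme weight.

## VII. Conclusions

For any real random matrix with independent columns and finite first moment, the expected norm is comparable to
$$
\mathbb E\max_j|X_j|+\sup_k\ \inf_{\dim V<k}\ \sup_{x\perp V,\ |x|\le1}\big[\,|\tilde A^\top x|\,\big]_{2+\log k}.
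$$
Dependence inside the columns enters only through their lengths and the one-dimensional marginals of the truncated columns.

For $KD+DK^\top$ with i.i.d. weights and kernels satisfying (13), the same quantities decide whether the edge spectrum follows the singular values of the kernel. The criterion (14) is sufficient for all centered weights of unit variance, and necessary except for random signs. Under it, each nonzero $s_k$ produces a BBP transition at $b=\sigma/s_k$.

We have not sought sharp constants in (2). Nor do we address the fluctuations of the outliers or the assertion of [13] about the size of the bulk of $M$.
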